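\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wn}[1]{\|#1\|_{\mathrm w}}
\allowdisplaybreaks

\title{A Short Proof of the Global Convergence of Stochastic Adam for Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam is a standard optimizer for physics-informed neural networks (PINNs). Gao recently proved that minibatch Adam with constant parameters drives the empirical loss of a wide two-layer Poisson PINN to zero at a linear rate. The main obstacle is that Adam's preconditioner is correlated with the noise it multiplies. We give a short proof that never estimates this correlation. After geometric discounting, each entry of the preconditioner is eventually monotone in time. Abel's inequality therefore removes it from sums of noise terms, and Doob's inequality bounds what remains. A pathwise descent inequality then gives both the rate and the confinement of the iterates. The same argument covers regression and full gradients. It keeps the original width and damping requirements, and it allows a larger range of stepsizes and second-moment parameters.
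\end{abstract}

\section{Introduction}

On overparameterized networks, Adam~\cite{kb} commonly reaches a training loss close to zero even though the objective is nonconvex. For gradient descent (GD) and stochastic gradient descent (SGD), the neural tangent kernel~\cite{jgh} explains such behavior. Near a random initialization the loss satisfies a Polyak--\L{}ojasiewicz (PL) inequality, and the iterates converge before they can leave the region where it holds~\cite{du,os}.

Adaptive methods are harder to analyze, because the scaling applied to a stochastic gradient is computed from that same gradient. The usual remedy is to substitute a preconditioner determined by the past and to bound the resulting bias~\cite{wwb,dbbu}. Linear rates are known for methods with a scalar adaptive stepsize~\cite{wdw,xww}. Under a PL inequality they are also known for full-batch Adam~\cite{cb} and, up to a noise floor, for stochastic Adam-type methods~\cite{zh}.

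For PINNs~\cite{rpk}, global convergence has been proved for GD~\cite{ggn}, for SGD~\cite{jw}, and for second-order methods in the overparameterized limit~\cite{rss}. The result for minibatch Adam is due to Gao~\cite[Theorem~4]{gao}, whose proof is the only one we know. That proof couples Adam to a network with smooth cutoffs and cancels the momentum by a virtual iterate. It then bounds the conditional bias and variance of the virtual update to obtain a Lyapunov function. Freedman's inequality controls the second moments at all times, and further arguments treat the initial iterations and the parameter movement.

We reprove this theorem, together with the three companion theorems of~\cite{gao}, from one proposition. Our contributions are as follows.
\begin{enumerate}
\item We treat the minibatch noise by Abel's and Doob's inequalities. This replaces the conditional analysis of the preconditioner and the cancellation of momentum. It also produces a path with the same endpoints as Adam's, whose length is bounded by the descent inequality itself.
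\item We do not bound the preconditioner from below at all times. A first-moment estimate shows that the iterations at which it is small cost little in total. No concentration inequality is applied to the trajectory, and the network is never modified.
\item The proof gives a weaker parameter condition. If $\rho_b$ is the relative noise level of the minibatches, it suffices that $1-\beta_2$ be a small multiple of $\min\{1-\beta_1,1/\rho_b\}$. In~\cite{gao} the bound is the product of these two numbers divided by a logarithm.
\end{enumerate}

Several ingredients have precedents. Ivgi, Hinder and Carmon~\cite{ihc} remove a random monotone weight from a martingale sum by summation by parts. The monotonicity we use underlies the view of Adam as a weighted AdaGrad in~\cite{zou}. Shifting an iterate by discounted future noise is a pathwise form of the perturbed-state method of stochastic approximation~\cite{ky}, and maxima of partial noise sums drive the analysis of momentum SGD in~\cite{qmm}. Our descent step is a preconditioned form of the inexact-gradient inequality in~\cite{page}, with momentum treated as a delay as in~\cite{dbbu}. The estimates on the network itself follow~\cite{du,gao}, and we include their proofs.

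\medskip
\noindent\textbf{Notation.}
The Euclidean and spectral norms are written $\|\cdot\|$. Positive constants $C,c$ may change from line to line. In hypotheses, $C$ is sufficiently large and $c$ is sufficiently small. They depend only on the boundary penalty $\alpha_{\rm BC}$ and on an arbitrary fixed number $A\ge1$ that appears in the stochastic theorems. For $\beta\in[0,1)$, the bias-corrected average of a sequence $(x_t)_{t\ge0}$ is the convex combination
\[
\mathcal A_\beta[x]_t=\frac{1-\beta}{1-\beta^{t+1}}\sum_{s=0}^t\beta^{t-s}x_s .
\]

\section{Convergence Analysis of Adam for Regression}

Let $\sigma=\tanh$ and $\widetilde x=(x,1)/\sqrt2$ for $x\in\R^d$. We train both layers of
\begin{equation}\label{eq:net}
u_\theta(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top\widetilde x),
\qquad \theta=(a_1,w_1,\dots,a_m,w_m).
\end{equation}
The initial point $\theta_0$ has independent components, with $a_r^0$ uniform on $\{-1,1\}$ and $w_r^0\sim\mathcal N(0,I_{d+1})$. Given gradient estimates $g_t$ at $\theta_t$, Adam forms $\widehat s=\mathcal A_{\beta_1}[g]$ and $\widehat v=\mathcal A_{\beta_2}[g^{\odot2}]$. With damping $\epsilon=\bar\epsilon/\sqrt m>0$ and stepsize $\eta=\bar\eta\epsilon>0$, its update is
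\begin{equation}\label{eq:adam}
\theta_{t+1}=\theta_t-\bar\eta P_t\widehat s_t,
\qquad
P_t=\operatorname{diag}\Bigl(\frac{\epsilon}{\epsilon+\sqrt{\widehat v_t}}\Bigr),
\qquad 0\prec P_t\preceq I .
\end{equation}

The regression data are distinct inputs $x_1,\dots,x_n$ with $\|x_i\|\le1$ and targets $|y_i|\le1$. The loss is $L=\frac12\|R\|^2$, where $R_i(\theta)=(u_\theta(x_i)-y_i)/\sqrt n$. Let $J$ be the Jacobian of $R$, and put
\begin{equation}\label{eq:gram}
K=JJ^\top,\qquad \lambda_0=\lambda_{\min}\bigl(\E K(\theta_0)\bigr).
\end{equation}
Lemma~\ref{lem:pos} shows that $\lambda_0>0$. Our four theorems carry the same numbers as their counterparts in~\cite{gao}.

\subsection{Convergence of Deterministic Adam}

\begin{theorem}[Full-batch regression]\label{thm:1}
Let $\delta\in(0,1)$, $\beta_1,\beta_2\in[0,1)$ and $g_t=\nabla L(\theta_t)$. Assume
\[
\bar\epsilon^2\ge C\log\frac2\delta,\qquad
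\bar\eta\le c(1-\beta_1),\qquad
m\ge C\Bigl(\frac1{\lambda_0}\log\frac n\delta+\frac1{\lambda_0^2}\log\frac2\delta\Bigr).
\]
With probability at least $1-\delta$, we have $L(\theta_t)\le(1-c\bar\eta\lambda_0)^tL(\theta_0)$ for all $t\ge0$, and $\theta_t$ converges to a zero of $L$.
\end{theorem}

\begin{proof}[Proof sketch]
The difference $\widehat s_t-\nabla L(\theta_t)$ is bounded by a geometric sum of earlier step lengths. The descent inequality subtracts the squares of these lengths, so the difference is absorbed when we sum over $t$. Complete proofs of all four theorems are in Appendices~\ref{app:local} and~\ref{app:net}.
\end{proof}

\subsection{Convergence of Stochastic Adam}

Now let $n\ge2$ and $1\le b\le n$. Each iteration draws a fresh uniform subset of $b$ indices, and $g_t$ is the average of $(u_{\theta_t}(x_i)-y_i)\nabla_\theta u_{\theta_t}(x_i)$ over this subset. Set
\[
\rho_b=1+\frac{n-b}{b(n-1)\lambda_0}.
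\]

\begin{theorem}[Minibatch regression]\label{thm:2}
Let $\delta\in(0,1)$, $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. Assume
\begin{gather*}
\max\{1-\beta_2,\bar\eta\}\le c\min\{1-\beta_1,1/\rho_b\},\qquad
\bar\eta\lambda_0\le A(1-\beta_2),\\
\bar\epsilon^2\ge\frac C\delta\log\frac2\delta,\qquad
m\ge C\Bigl(\frac1{\lambda_0}\log\frac n\delta+\frac1{\delta\lambda_0^2}\log\frac2\delta\Bigr).
\end{gather*}
For a set of initializations of probability at least $1-\delta/2$, there is a sampling event $\mathcal G$ with
\[
\PP(\mathcal G\mid\theta_0)\ge1-\frac\delta2,\qquad
\E[L(\theta_t)\one_{\mathcal G}\mid\theta_0]\le2(1-c\bar\eta\lambda_0)^tL(\theta_0)\quad(t\ge0).
\]
Almost surely on $\mathcal G$, the iterates converge to a zero of $L$.
\end{theorem}

\begin{proof}[Proof sketch]
Let $\widehat\xi_t$ be the noise part of $\widehat s_t$. The second moment can rise abruptly but can only decay slowly. Hence $p^tP_t$ is eventually nonincreasing for some $p$ slightly below one. By Abel's and Doob's inequalities, discounted sums of $P_t\widehat\xi_t$ obey the bound one would expect for a deterministic preconditioner. Subtracting such a sum from $\theta_t$ gives a sequence that follows the noiseless update up to a small error, and the argument for Theorem~\ref{thm:1} applies to it.

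We stop when the loss exceeds a level $S$ of order $\delta^{-1}\log(2/\delta)$ or the parameters move too far. Before then, an iteration with $P_t\not\succeq I/2$ forfeits at most $C\bar\eta\lambda_0S$ of the required decrease. Markov's inequality bounds both the expected total forfeited and the probability of stopping.
\end{proof}

\paragraph{Discussion.}
The shifted sequence depends on future minibatches. This causes no difficulty, since we apply only pathwise inequalities to it. The stopping time is defined by the true iterates.

\section{Convergence Analysis of Adam for PINNs}

Consider $\Delta u=f$ in a bounded domain $\Omega\subset\R^d$, with $u=\varphi$ on $\partial\Omega$. Fix $n_{\rm PDE}\ge1$ interior points $x_i$ and $n_{\rm BC}\ge1$ boundary points $z_j$. These $N=n_{\rm PDE}+n_{\rm BC}$ points are distinct and have norm at most one, and $|f(x_i)|,|\varphi(z_j)|\le1$. For the network~\eqref{eq:net} and a fixed $\alpha_{\rm BC}>0$, the loss is
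\begin{equation}\label{eq:pinn}
L(\theta)=\frac1{2n_{\rm PDE}}\sum_i\bigl(\Delta u_\theta(x_i)-f(x_i)\bigr)^2
+\frac{\alpha_{\rm BC}}{2n_{\rm BC}}\sum_j\bigl(u_\theta(z_j)-\varphi(z_j)\bigr)^2 .
\end{equation}
Thus $L=\frac12\|R\|^2$, where $R\in\R^N$ lists the interior errors multiplied by $n_{\rm PDE}^{-1/2}$ and the boundary errors multiplied by $(\alpha_{\rm BC}/n_{\rm BC})^{1/2}$. Define $K$ and $\lambda_0$ by~\eqref{eq:gram}. Lemma~\ref{lem:pos} gives $0<\lambda_0\le Cd^2/N$. We abbreviate
\begin{equation}\label{eq:ell}
\ell=d^2+\log^2\frac{md^2}{\delta\lambda_0}.
\end{equation}

\subsection{Convergence of Deterministic Adam}

\begin{theorem}[Full-batch Poisson PINN]\label{thm:3}
Let $\delta\in(0,1)$, $\beta_1,\beta_2\in[0,1)$ and $g_t=\nabla L(\theta_t)$. The conclusion of Theorem~\ref{thm:1} holds for the loss~\eqref{eq:pinn} if
\[
\bar\epsilon^2\ge Cd^2\ell\log\frac2\delta,\qquad
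d^2\bar\eta\le c(1-\beta_1),\qquad
m\ge C\ell\Bigl(\frac1{\lambda_0}\log\frac N\delta+\frac{d^2}{\lambda_0^2}\log\frac2\delta\Bigr).
\]
\end{theorem}

\begin{proof}[Proof sketch]
The Laplacian makes the features grow quadratically in $w_r$. Averages over neurons then contribute $d^2$, and maxima over neurons contribute $\ell$. The analysis of Adam is unchanged.
\end{proof}

\subsection{Convergence of Stochastic Adam}

Let $n_{\rm PDE},n_{\rm BC}\ge2$, $1\le b_{\rm PDE}\le n_{\rm PDE}$ and $1\le b_{\rm BC}\le n_{\rm BC}$. Each iteration draws fresh, independent uniform subsets of $b_{\rm PDE}$ interior points and $b_{\rm BC}$ boundary points. The estimate $g_t$ is the gradient of~\eqref{eq:pinn} with each of the two averages taken over the corresponding subset. Set
\[
\rho_b=1+\frac1{\lambda_0}\max\Bigl\{
d^2\frac{n_{\rm PDE}-b_{\rm PDE}}{b_{\rm PDE}(n_{\rm PDE}-1)},\;
\alpha_{\rm BC}\frac{n_{\rm BC}-b_{\rm BC}}{b_{\rm BC}(n_{\rm BC}-1)}\Bigr\}.
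\]

\begin{theorem}[Minibatch Poisson PINN]\label{thm:4}
Let $\delta\in(0,1)$, $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. Assume
\begin{gather}
\max\{1-\beta_2,d^2\bar\eta\}\le c\min\{1-\beta_1,1/\rho_b\},\qquad
\bar\eta\lambda_0\le A(1-\beta_2),\label{eq:par}\\
\bar\epsilon^2\ge\frac{Cd^2\ell}\delta\log\frac2\delta,\qquad
m\ge C\ell\Bigl(\frac1{\lambda_0}\log\frac N\delta+\frac{d^2}{\delta\lambda_0^2}\log\frac2\delta\Bigr).\label{eq:width}
\end{gather}
For a set of initializations of probability at least $1-\delta/2$, there is a sampling event $\mathcal G$ with
\[
\PP(\mathcal G\mid\theta_0)\ge1-\frac\delta2,\qquad
\E[L(\theta_t)\one_{\mathcal G}\mid\theta_0]\le2(1-c\bar\eta\lambda_0)^tL(\theta_0)\quad(t\ge0).
\]
Almost surely on $\mathcal G$, the iterates converge to a point $\theta^\star$ with $L(\theta^\star)=0$. The overall probability of success is at least $1-\delta$.
\end{theorem}

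\begin{proof}[Proof sketch]
Near $\theta_0$, the loss has smoothness constant $O(d^2)$ and PL constant of order $\lambda_0$. The variance of the gradient estimate is at most $C\lambda_0(\rho_b-1)L$. We apply the argument for Theorem~\ref{thm:2} with these values.
\end{proof}

\paragraph{Discussion.}
Conditions~\eqref{eq:width} are those of~\cite[Theorem~4]{gao}. In place of~\eqref{eq:par}, that theorem assumes
\[
1-\beta_2\le\frac{c(1-\beta_1)}{\rho_b\Lambda},\qquad
\bar\eta\asymp\frac{1-\beta_2}{d^2},\qquad
\Lambda=\log\frac{\rho_bd^2}{(1-\beta_1)\lambda_0\delta}.
\]
As in the proof given there, the logarithmic factor $\Lambda$ is understood to be bounded below by a positive constant. Since $\rho_b\ge1$ and $\lambda_0\le Cd^2$, these assumptions imply~\eqref{eq:par} for any fixed constants in $\asymp$. Theorem~\ref{thm:4} therefore contains the original theorem, and the same comparison applies to Theorem~\ref{thm:2}.

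Table~\ref{tab} lists the resulting rates. When $1-\beta_1\ge1/\rho_b$, our bound for Adam has the same order as the bound for SGD in~\cite{gao}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lc}
\toprule
Method & Contraction gap\\
\midrule
SGD \cite[Proposition 1]{gao} & $\lambda_0d^{-2}/\rho_b$\\
Minibatch Adam \cite[Theorem 4]{gao} & $\lambda_0d^{-2}(1-\beta_1)/(\rho_b\Lambda)$\\
Minibatch Adam (Theorem~\ref{thm:4}) & $\lambda_0d^{-2}\min\{1-\beta_1,1/\rho_b\}$\\
\bottomrule
\end{tabular}
\caption{Guaranteed rates at the largest admissible stepsize, up to constants. All three results use the width in~\eqref{eq:width}.}
\label{tab}
\end{table}

\section{Conclusion}

Beyond $0\prec P_t\preceq I$, two facts about Adam's preconditioner suffice for global convergence on wide two-layer networks. It is eventually monotone after discounting, and it is small only when recent gradients are large. The first fact controls the noise through Abel's inequality, and the second is needed only in expectation.

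Like~\cite{gao}, we work in the kernel regime with substantial damping, and we bound only the empirical loss. Proposition~\ref{prop} does not refer to the architecture or the equation. It therefore applies to deeper networks and other PDEs whenever its hypotheses can be verified.

\appendix

\section{Auxiliary Lemmas}

We use the following textbook inequalities. Lemma~\ref{lem:conc} is needed only at initialization.

\begin{lemma}[Abel's and Doob's inequalities]\label{lem:abel}
For real numbers $x_0,\dots,x_n$ and $u_0\ge\dots\ge u_n\ge0$,
\[
\Bigl|\sum_{k}u_kx_k\Bigr|\le u_0\max_{l}\Bigl|\sum_{k\le l}x_k\Bigr|.
\]
If the $x_k$ are square-integrable martingale differences, then $\E\max_l|\sum_{k\le l}x_k|^2\le4\sum_k\E x_k^2$.
\end{lemma}

\begin{proof}
With $u_{n+1}=0$, we have $\sum_ku_kx_k=\sum_l(u_l-u_{l+1})\sum_{k\le l}x_k$. The second statement is Doob's $L^2$ inequality~\cite[Chapter~14]{wil}.
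\end{proof}

\begin{lemma}[Concentration {\cite[Theorem~5.1.1]{tropp}, \cite[Theorems~5.6 and~6.2]{blm}}]\label{lem:conc}
\leavevmode
\begin{enumerate}
\item[(a)] If $Z_r$ are independent symmetric $N\times N$ matrices with $0\preceq Z_r\preceq BI$ and $\sum_r\E Z_r\succeq sI$ for some $s>0$, then $\PP(\lambda_{\min}(\sum_rZ_r)\le2s/3)\le Ne^{-s/(18B)}$.
\item[(b)] If $F$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\PP(F\ge\E F+s)\le e^{-s^2/2}$ for $s>0$.
\item[(c)] If $F$ is a function of independent variables and changing the $r$-th variable changes $F$ by at most $b_r$, then $\PP(F\ge\E F+s)\le\exp(-2s^2/\sum_rb_r^2)$ for $s>0$.
\end{enumerate}
\end{lemma}

\section{Local Convergence Analysis of Adam}\label{app:local}

In this appendix $\theta_0$ is fixed, $L_0=L(\theta_0)$, and expectations are over the minibatches. Let $H,\lambda,\mu,S>0$ and $V\ge0$ be given. For a parameter vector $x=(a_1,w_1,\dots,a_m,w_m)$, define
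\[
\|x\|_*=\max_r\|(a_r,w_r)\|,\qquad
\|x\|_\circ=\max\Bigl\{\|x\|_*,\frac{\mu}{\sqrt\lambda}\|x\|\Bigr\}.
\]
Multiplication by $P_t$ increases neither norm. Write $g(\theta)$ for the gradient estimate at $\theta$. We assume the following on the convex set $\mathcal U=\{\theta:\|\theta-\theta_0\|_\circ\le1\}$.
\begin{enumerate}
\item[(H1)] $\nabla L$ is $H$-Lipschitz in the Euclidean norm, and $12\lambda L\le\|\nabla L\|^2\le2HL$.
\item[(H2)] $\E g=\nabla L$, \ $\E\|g-\nabla L\|^2\le VL$, \ and \ $\E\|g\|_*^2\le\mu^2L$.
\item[(H3)] If $L(\theta)\le S$, then $\|g(\theta)\|_\circ\le H/4$ for every minibatch.
\end{enumerate}
Put
\[
h=\bar\eta,\qquad \gamma=1-\beta_1,\qquad \omega=hH,\qquad \kappa=h\lambda,\qquad q=1-\kappa,\qquad c_0=10^{-5}.
\]

\begin{proposition}[Local convergence]\label{prop}
Assume (H1)--(H3) and
\begin{equation}\label{eq:common}
2\kappa\le\omega\le\gamma/6,\qquad \mu^2S\le c_0\min\{\epsilon^2,\lambda^2\}.
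\end{equation}
\begin{enumerate}
\item[(i)] Suppose that $2\kappa\le1-\beta_2\le\omega$ and $V\le c_0\min\{H,\lambda/\omega\}$. Then there is an event $\mathcal G$ with $\PP(\mathcal G^c)\le3L_0/S$ such that $\E[L(\theta_t)\one_{\mathcal G}]\le2q^tL_0$ for all $t$. Almost surely on $\mathcal G$, the iterates converge to a zero of $L$.
\item[(ii)] Suppose that $g=\nabla L$ and $S\ge4L_0$. Then, for every $\beta_2\in[0,1)$, we have $L(\theta_t)\le q^tL_0$ for all $t$, and the iterates converge to a zero of $L$.
\end{enumerate}
\end{proposition}

Fix an integer horizon $M\ge0$ and define the stopping times
\[
\tau_\infty=\inf\{t\ge0:L(\theta_t)>S\text{ or }\|\theta_t-\theta_0\|_\circ>\tfrac12\},
\qquad \tau=\min\{\tau_\infty,M\}.
\]
There are finitely many minibatch sequences of length $M$, so all expectations at this horizon are finite. Let $G_t=\nabla L(\theta_t)$ and
\[
\xi_t=(g_t-G_t)\one_{\{t<\tau\}},\qquad \bar L_t=\E[L(\theta_t)\one_{\{t<\tau\}}],
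\]
both set to zero for $t<0$. The $\xi_t$ are martingale differences with $\E\|\xi_t\|^2\le V\bar L_t$. For $t<\tau$ we have $\widehat s_t=\widehat G_t+\widehat\xi_t$, where $\widehat G=\mathcal A_{\beta_1}[G]$ and $\widehat\xi=\mathcal A_{\beta_1}[\xi]$.

We measure random sequences in a weighted norm, and we bound all errors in terms of one number $X$:
\[
\wn x^2=\E\sum_{t=0}^{\tau-1}q^{-t-1}\|x_t\|^2,\qquad
X=\max\Bigl\{\max_t\bar L_t,\ \kappa\sum_tq^{-t-1}\bar L_t\Bigr\}.
\]
Let $T=\lceil1/\omega\rceil$, so that $\beta_1^T\le e^{-\gamma/\omega}\le\frac12$. We will use repeatedly that
\begin{equation}\label{eq:geo}
\sum_{i\ge0}(\beta/q)^i=\frac q{q-\beta}\le\frac2{1-\beta}
\qquad\text{if }0\le\beta\le1-2\kappa .
\end{equation}
This applies to $\beta_1$, and in case (i) also to $\beta_2$.

\subsection{Key Lemmas}

The first lemma writes the preconditioned noise as a small term plus a telescoping term.

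\begin{lemma}[Noise decomposition]\label{lem:noise}
In case (i) there are random vectors $e_t,\zeta_t$, with $\zeta_t=0$ for $t\le T$ and for $t=\tau$, such that for all $t<\tau$,
\begin{equation}\label{eq:split}
hP_t\widehat\xi_t=hP_te_t+\zeta_t-\zeta_{t+1},\qquad
H\|\zeta_t\|\le\|e_t\|,\qquad \|\zeta_t\|_\circ\le\tfrac12 .
\end{equation}
Moreover, $h\wn e^2\le280c_0X$.
\end{lemma}

\begin{proof}
Let $p=1-\omega$. For $t\ge T$ we have, coordinatewise,
\[
\widehat v_{t+1}\ge\beta_2\frac{1-\beta_2^{t+1}}{1-\beta_2^{t+2}}\,\widehat v_t
\ge\beta_2\frac{t+1}{t+2}\,\widehat v_t\ge p^2\,\widehat v_t .
\]
Hence $pP_{t+1}\preceq P_t$, so \emph{each diagonal entry of $p^tP_t$ is nonincreasing for $t\ge T$.}

For $t\ge T$ define the discounted future noise
\[
F_t=P_t^{-1}\sum_{0\le k<\tau-t}p^{2k}P_{t+k}\widehat\xi_{t+k},
\]
which vanishes for $t\ge\tau$, and set
\[
(e_t,\zeta_t)=
\begin{cases}
(\widehat\xi_t,\ 0),&t<T,\\
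(F_T,\ 0),&t=T,\\
\bigl((1-p^2)F_t,\ hp^2P_tF_t\bigr),&t>T.
\end{cases}
\]
The identity in~\eqref{eq:split} is trivial for $t<T$. For $T\le t<\tau$ it follows from $P_tF_t=P_t\widehat\xi_t+p^2P_{t+1}F_{t+1}$. The first inequality holds because $hH=\omega\le1-p^2$. By (H3) and unbiasedness, $\|\xi_s\|_\circ\le H/2$ for all $s$. Therefore $\|\zeta_t\|_\circ\le h(H/2)/(1-p^2)\le\frac12$.

To bound $F_t$, fix a coordinate $j$ and expand the average $\widehat\xi_{t+k}$:
\[
F_{t,j}=\sum_{i\ge0}\gamma\beta_1^i\sum_{k\ge0}u_k\,p^k\xi_{t+k-i,j},
\qquad
u_k=\frac{p^k(P_{t+k})_{jj}}{(P_t)_{jj}}\cdot\frac{\one_{\{t+k<\tau\}}}{1-\beta_1^{t+k+1}} .
\]
On every sample path, $2\ge u_0\ge u_1\ge\dots\ge0$. Abel's inequality gives
\[
|F_{t,j}|\le2\sum_{i\ge0}\gamma\beta_1^i\max_{l\ge0}\Bigl|\sum_{k=0}^lp^k\xi_{t+k-i,j}\Bigr| .
\]
The preconditioner no longer appears, and the inner sums are martingales in $l$. We square, apply Jensen's inequality in $i$ and then Doob's inequality, and sum over $j$:
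\begin{equation}\label{eq:F}
\E\|F_t\|^2\le16V\sum_{i,k\ge0}\gamma\beta_1^ip^{2k}\bar L_{t+k-i}.
\end{equation}

It remains to sum over $t$. We have $\sum_kp^{2k}\le1/\omega$, $1-p^2\le2\omega$, and $q^{-t-1}\le q^{-i}q^{-(t+k-i)-1}$. By~\eqref{eq:geo} and~\eqref{eq:F}, the times $t>T$ contribute to $h\wn e^2$ at most
\[
h\cdot4\omega^2\cdot16V\cdot\frac2\omega\cdot\frac X\kappa=128\,\frac{\omega V}\lambda X\le128c_0X .
\]
For $t<T$, convexity gives $\E\|e_t\|^2\le VX$, while~\eqref{eq:F} gives $\E\|e_T\|^2\le16VX/\omega$. Also $T+1\le2/\omega$, so $q^{-T-1}\le\exp(2\kappa(T+1))\le\exp(2)<8$. The times $t\le T$ thus contribute at most $8h\cdot18VX/\omega=144(V/H)X\le144c_0X$.
\end{proof}

In case (ii) there is no noise, and we take $e_t=\zeta_t=0$. The next lemma covers both cases. Let $\chi_t$ be the indicator that some coordinate of $\widehat v_t$ exceeds $\epsilon^2$.

\begin{lemma}[Descent]\label{lem:descent}
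Let $\psi_t=\theta_t-\zeta_t$ and $W_t=\psi_{t+1}-\psi_t$. Then
\[
\Sigma_M:=\E[q^{-\tau}L(\theta_\tau)]+\kappa\sum_tq^{-t-1}\bar L_t+\frac{\wn W^2}{8h}
\le L_0+39h\wn e^2+3\kappa S\wn\chi^2 .
\]
\end{lemma}

\begin{proof}
For $t<\tau$, both $\theta_t$ and $\psi_t$ lie in $\mathcal U$ by~\eqref{eq:split}. So does $\psi_\tau=\theta_\tau$, since (H3) bounds the last Adam step by $hH/4<\frac12$ in $\|\cdot\|_\circ$. Thus (H1) applies to all points below.

Fix a sample path and $t<\tau$. By~\eqref{eq:adam} and~\eqref{eq:split},
\[
W_t=-hP_t(G_t+Q_t),\qquad Q_t=e_t+\widehat G_t-G_t .
\]
Polarization and $P_t^2\preceq P_t\preceq I$ give
\[
G_t^\top W_t\le-\frac h2G_t^\top P_tG_t-\frac{\|W_t\|^2}{2h}+\frac h2\|Q_t\|^2 .
\]
Since $\|\nabla L(\psi_t)-G_t\|\le H\|\zeta_t\|\le\|e_t\|$, hypothesis (H1) and Young's inequality give
\begin{align*}
L(\psi_{t+1})-L(\psi_t)&\le G_t^\top W_t+\|e_t\|\|W_t\|+\frac H2\|W_t\|^2
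\le G_t^\top W_t+2h\|e_t\|^2+\frac{\|W_t\|^2}{4h},\\
\kappa L(\psi_t)&\le\kappa\Bigl(L(\theta_t)+\frac{\|G_t\|^2}{2H}+H\|\zeta_t\|^2\Bigr)
\le2\kappa L(\theta_t)+h\|e_t\|^2 .
\end{align*}
We also have
\[
\frac h2G_t^\top P_tG_t\ge3\kappa\bigl(L(\theta_t)-S\chi_t\bigr).
\]
Indeed, if $\chi_t=0$ then $P_t\succeq I/2$ and (H1) applies, and if $\chi_t=1$ then the right side is nonpositive. Combining these four inequalities,
\begin{equation}\label{eq:step}
L(\psi_{t+1})-qL(\psi_t)+\kappa L(\theta_t)+\frac{\|W_t\|^2}{4h}
\le\frac h2\|Q_t\|^2+3h\|e_t\|^2+3\kappa S\chi_t .
\end{equation}

Next we bound $Q_t$. For $s\le t$,
\[
\|G_s-G_t\|\le H\|\zeta_s\|+H\|\zeta_t\|+H\sum_{s\le k<t}\|W_k\| .
\]
Average this with the weights $\pi_s=\gamma\beta_1^{t-s}/(1-\beta_1^{t+1})$ that define $\widehat G_t$. They satisfy $\sum_{s\le k}\pi_s\le\beta_1^{t-k}$. If $\zeta_s\ne0$, then $t>T$ and so $\pi_s\le2\gamma\beta_1^{t-s}$. Hence
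\[
\|Q_t\|\le2\|e_t\|+\sum_{i=0}^t\beta_1^i\bigl(2\gamma\|e_{t-i}\|+H\|W_{t-i}\|\bigr).
\]
Delaying a sequence by $i$ steps multiplies its weighted norm by at most $q^{-i}$. By~\eqref{eq:geo} and $hH\le\gamma/6$,
\[
\wn Q\le6\wn e+\frac{2H}\gamma\wn W,\qquad\text{and hence}\qquad
\frac h2\wn Q^2\le36h\wn e^2+\frac{\wn W^2}{9h}.
\]
Multiply~\eqref{eq:step} by $q^{-t-1}$, sum over $t<\tau$, and take expectations. The first two terms telescope. Since $\psi_0=\theta_0$ and $\psi_\tau=\theta_\tau$, the lemma follows.
\end{proof}

\begin{lemma}[Moving averages]\label{lem:avg}
We have $\kappa\,\E\sum_{t<\tau}q^{-t-1}\|\widehat s_t\|_*^2\le3\mu^2X$. In case (i), we also have $\kappa\epsilon^2\wn\chi^2\le3\mu^2X$.
\end{lemma}

\begin{proof}
Let $Y_s=\|g_s\|_*^2$. Then $\|\widehat s_t\|_*^2\le\mathcal A_{\beta_1}[Y]_t$ and $\epsilon^2\chi_t\le\mathcal A_{\beta_2}[Y]_t$. For $s\le t$, (H2) gives $\E[Y_s\one_{\{t<\tau\}}]\le\E[Y_s\one_{\{s<\tau\}}]\le\mu^2\bar L_s$. It therefore suffices to show that $\kappa\sum_{t\ge0}q^{-t-1}\mathcal A_\beta[\bar L]_t\le3X$ for $0\le\beta\le1-2\kappa$. Since $\mathcal A_\beta[\bar L]_t\le X$,
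\[
\mathcal A_\beta[\bar L]_t=(1-\beta)\sum_{i\ge0}\beta^i\bar L_{t-i}+\beta^{t+1}\mathcal A_\beta[\bar L]_t
\le(1-\beta)\sum_{i\ge0}\beta^i\bar L_{t-i}+\beta^{t+1}X .
\]
By~\eqref{eq:geo}, the two terms contribute at most $2X$ and $X$.
\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
\emph{Decay of the loss.}
The definition of $\Sigma_t$, with horizon $t$, gives
\begin{equation}\label{eq:rate}
\E[L(\theta_t)\one_{\{t\le\tau_\infty\}}]\le q^t\Sigma_t .
\end{equation}
In particular, at horizon $M$ we have $X\le\max_{t\le M}\Sigma_t$. In case (i), the three lemmas give
\[
\Sigma_M\le L_0+(39\cdot280+9)c_0X\le L_0+\tfrac12\max_{t\le M}\Sigma_t .
\]
By induction, $\Sigma_M\le2L_0$ for all $M$. In case (ii), $\|g_t\|_*^2\le\mu^2S\le\epsilon^2$ for $t<\tau$. Thus $\chi_t=0$ for $t<\tau$, and Lemma~\ref{lem:descent} gives $\Sigma_M\le L_0$. In both cases $X\le2L_0$, and~\eqref{eq:rate} gives the claimed rate on $\mathcal G=\{\tau_\infty=\infty\}$.

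\emph{Probability of stopping.}
We have $\theta_\tau-\theta_0=\sum_{t<\tau}W_t$ and $\|\theta_{t+1}-\theta_t\|_*\le h\|\widehat s_t\|_*$. Since $\sum_{t\ge0}q^{t+1}\le1/\kappa$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:avg} give
\begin{equation}\label{eq:move}
\E\|\theta_\tau-\theta_0\|^2\le\frac{\wn W^2}\kappa\le\frac{16L_0}\lambda,\qquad
\E\Bigl(\sum_{t<\tau}\|\theta_{t+1}-\theta_t\|_*\Bigr)^2\le\frac{6\mu^2L_0}{\lambda^2}.
\end{equation}
Hence $\E\|\theta_\tau-\theta_0\|_\circ^2\le22\mu^2L_0/\lambda^2\le22c_0L_0/S$. By Markov's inequality,
\[
\PP(\tau_\infty\le M)\le\frac{\E L(\theta_\tau)}S+4\,\E\|\theta_\tau-\theta_0\|_\circ^2\le\frac{3L_0}S .
\]
Letting $M\to\infty$ bounds $\PP(\mathcal G^c)$. In case (ii) the trajectory is deterministic and this bound is below one, so $\tau_\infty=\infty$.

\emph{Convergence of the iterates.}
By monotone convergence in the second bound of~\eqref{eq:move}, the trajectory has finite length almost surely on $\mathcal G$. It therefore has a limit $\theta^\star$. Fatou's lemma and~\eqref{eq:rate} give $L(\theta^\star)=0$ almost surely on $\mathcal G$.
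\end{proof}

\section{Proof of Theorems~\ref{thm:1}--\ref{thm:4}}\label{app:net}

It remains to verify (H1)--(H3), which we do for both losses together. For the PINN, let $D=d$ and $B(w)=1+\|w\|^2$, with $\ell$ as in~\eqref{eq:ell}. For regression, let $N=n$ and $D=B(w)=\ell=1$. With full gradients, put $\rho_b=1$.

\subsection{Features and the Limiting Gram Matrix}

List all data or collocation points as $x_1,\dots,x_N$, with targets $|y_i|\le1$. The error at $x_i$ is
\[
\mathcal E_i(\theta)=\frac1{\sqrt m}\sum_{r=1}^ma_r\phi_i(w_r)-y_i,\qquad
\phi_i(w)=
\begin{cases}
\frac12\|w'\|^2\sigma''(w^\top\widetilde x_i)&\text{at interior points},\\
\sigma(w^\top\widetilde x_i)&\text{otherwise},
\end{cases}
\]
where $w'$ consists of the first $d$ coordinates of $w$. Since $\tanh$ and its first four derivatives are bounded, $\phi_i$ and its first two derivatives have norm at most $CB(w)$. At boundary and regression points the bound is $C$.

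We have $R_i=\sqrt{\alpha_i}\,\mathcal E_i$, where $\alpha_i$ is $1/n$, $1/n_{\rm PDE}$ or $\alpha_{\rm BC}/n_{\rm BC}$. In every case $\alpha_i\ge c/N$ and $\sum_i\alpha_i\le C$. With $\Phi=(\sqrt{\alpha_i}\,\phi_i)_{i\le N}$,
\[
K(\theta_0)=\frac1m\sum_{r=1}^mZ(w_r^0),\qquad
Z=\Phi\Phi^\top+\nabla\Phi\,\nabla\Phi^\top\succeq0,\qquad
\operatorname{tr}Z\le CB^2 .
\]
For standard Gaussian $w$, we have $\E B^2\le CD^2$ and $\E B^4\le CD^4$.

\begin{lemma}[Limiting Gram matrix]\label{lem:pos}
$0<\lambda_0\le CD^2/N$.
\end{lemma}

\begin{proof}
The upper bound follows from $N\lambda_0\le\E\operatorname{tr}Z$. For positivity we use the argument of~\cite{gao}. If $\lambda_0=0$, then a nontrivial combination $\sum_ic_i\phi_i$ vanishes almost everywhere, and hence everywhere. Choose a unit vector $v$ for which the numbers $v^\top x_i$ are distinct. Fix $k$ and take $w=\sqrt2\,(tv,\,s-tv^\top x_k)$, so that $w^\top\widetilde x_i=s+tv^\top(x_i-x_k)$ and $\frac12\|w'\|^2=t^2$.

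If $x_k$ is an interior point, dividing by $t^2$ and letting $t\to\infty$ gives $c_k\sigma''(s)=0$ for all $s$. So all interior coefficients vanish. For any other $k$, differentiating in $s$ and letting $t\to\infty$ now gives $c_k\sigma'(s)=0$. Thus every coefficient vanishes, a contradiction.
\end{proof}

\subsection{Key Lemmas}

\begin{lemma}[Initialization]\label{lem:init}
Let $B_r=B(w_r^0)$, and assume $m\ge C\ell\lambda_0^{-1}\log(8N/\delta)$. With probability at least $1-\delta/2$,
\[
\max_rB_r^2\le C\ell,\qquad \frac1m\sum_rB_r^2\le CD^2,\qquad
K(\theta_0)\succeq\frac{\lambda_0}2I,\qquad L_0\le S_0:=CD^2\log\frac2\delta .
\]
\end{lemma}

\begin{proof}
We allow failure probability $\delta/8$ for each bound. Consider the PINN first, and put $\Gamma=md^2/(\delta\lambda_0)$. Then $\sqrt\ell\ge\max\{d,\log\Gamma\}$, and $\Gamma\ge cm/\delta$ by Lemma~\ref{lem:pos}. For any fixed $c_1>0$, Lemma~\ref{lem:conc}(b) applied to $\|w\|$ gives a constant $C'$ with
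\[
\PP\bigl(B(w)^2>C'\ell\bigr)\le(c_1/\Gamma)^2 .
\]
For small $c_1$, a union bound proves the first claim.

The function $(\sum_r\|w_r^0\|^4)^{1/4}$ is $1$-Lipschitz and has mean at most $C(md^2)^{1/4}$. Lemma~\ref{lem:conc}(b) gives $\sum_rB_r^2\le C(md^2+\log^2(8/\delta))$. This proves the second claim, because $\log^2(8/\delta)\le C\ell\le Cm\lambda_0\le Cmd^2$.

For the third claim, let $Z'=Z\one_{\{B^2\le C'\ell\}}$. By Cauchy--Schwarz, $\|\E(Z-Z')\|\le Cd^2c_1/\Gamma\le\lambda_0/4$ for small $c_1$. Thus $\E Z'\succeq\frac34\lambda_0I$ and $0\preceq Z'\preceq C\ell I$. Since $Z\succeq Z'$, Lemma~\ref{lem:conc}(a) bounds the failure probability by $N\exp(-cm\lambda_0/\ell)\le\delta/8$. For regression, the first two claims are trivial and the third follows with $Z'=Z$.

Finally, condition on hidden weights that satisfy the second claim. The variable $\|m^{-1/2}\sum_ra_r^0\Phi(w_r^0)\|$ has mean square at most $CD^2$, and flipping $a_r^0$ changes it by at most $CB_r/\sqrt m$. Lemma~\ref{lem:conc}(c) bounds it by $CD\sqrt{\log(8/\delta)}$. As $\sum_i\alpha_iy_i^2\le C$, the last claim follows.
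\end{proof}

\begin{lemma}[Regularity]\label{lem:reg}
There is a constant $C_1$ with the following property. On the event of Lemma~\ref{lem:init}, let $\mu^2=C_1\ell/m$ and $V=C_1\lambda_0(\rho_b-1)$. Then (H1)--(H3) hold whenever
\[
0<\lambda\le\lambda_0/32,\qquad S\ge S_0,\qquad \mu^2S\le\lambda^2,\qquad H\ge C_1D^2 .
\]
\end{lemma}

\begin{proof}
The constants $C$ in this proof do not depend on $C_1$. On $\mathcal U$ we have $|a_r|\le2$ and $B(w_r)\le CB_r$. The Hessian of $\mathcal E_i$ is block diagonal over neurons, and the $r$-th blocks of $\nabla\mathcal E_i$ and $\nabla^2\mathcal E_i$ have norm at most $CB_r/\sqrt m$. Therefore
\begin{equation}\label{eq:rows}
\|\nabla\mathcal E_i\|\le CD,\qquad
\|\nabla\mathcal E_i\|_*+\|\nabla^2\mathcal E_i\|\le C\sqrt{\ell/m},
\end{equation}
and $\|\nabla\mathcal E_i\|\le C$ at boundary points. Summing over rows shows that $\|J\|\le CD$ and, for large $C_1$, that $J$ is $\mu$-Lipschitz on $\mathcal U$.

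\emph{(H1).} On $\mathcal U$ we have $\mu\|\theta-\theta_0\|\le\sqrt\lambda$. The smallest singular value of $J(\theta)^\top$ is thus at least $\sqrt{\lambda_0/2}-\sqrt\lambda\ge3\sqrt\lambda$. Since $\nabla L=J^\top R$, we obtain $18\lambda L\le\|\nabla L\|^2\le CD^2L$. Using $\lambda\le CD^2$, we also have
\[
\mu\|R(\theta)\|\le\mu\sqrt{2S}+CD\sqrt\lambda\le CD^2 .
\]
Hence $J^\top R$ is Lipschitz with constant $\sup_{\mathcal U}\|J\|^2+\mu\sup_{\mathcal U}\|R\|\le CD^2$.

\emph{(H2).} Uniform sampling is unbiased. The mean of $b$ vectors drawn without replacement from $n$ has variance $\frac{n-b}{b(n-1)}$ times the population variance. Apply this to the vectors $\mathcal E_i\nabla\mathcal E_i$ in each independently sampled group. The bounds on $\|\nabla\mathcal E_i\|$ give $\E\|g-\nabla L\|^2\le C\lambda_0(\rho_b-1)L$, where one of the two boundary factors $\alpha_{\rm BC}$ is absorbed in $L$. Jensen's inequality and~\eqref{eq:rows} give $\E\|g\|_*^2\le C(\ell/m)L$.

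\emph{(H3).} If $L\le S$, then Lemma~\ref{lem:pos} gives $|\mathcal E_i|\le C\sqrt{NS}\le CD\sqrt{S/\lambda}$. By~\eqref{eq:rows} and $\lambda\le CD^2$, we have $\|\nabla\mathcal E_i\|_\circ\le CD\mu/\sqrt\lambda$. Every minibatch therefore satisfies $\|g\|_\circ\le CD^2\mu\sqrt S/\lambda\le CD^2$.
\end{proof}

\subsection{Completion of the Proof}

Since $\lambda_0\le CD^2$, the width condition of each theorem implies that of Lemma~\ref{lem:init}. Fix an initialization in the event of that lemma, and take $\mu$ and $V$ from Lemma~\ref{lem:reg}. The definition of $\rho_b$ gives $V\le CD^2$. We may therefore fix a constant $C_2\ge C_1$ with $V\le c_0C_2D^2$ and $\lambda_0\le C_2D^2$.

\begin{proof}[Proof of Theorems~\ref{thm:1} and~\ref{thm:3}]
Take $S=4S_0$, $\lambda=\lambda_0/32$ and $H=C_2D^2$. The stepsize condition gives the first part of~\eqref{eq:common}. Since $\mu^2S=C\ell D^2m^{-1}\log(2/\delta)$ and $\epsilon^2=\bar\epsilon^2/m$, the damping and width conditions give the second part. Lemma~\ref{lem:reg} and Proposition~\ref{prop}(ii) complete the proof.
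\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:2} and~\ref{thm:4}]
Take
\[
S=\frac{6S_0}\delta,\qquad \lambda=\frac{\lambda_0}{32A},\qquad H=C_2D^2+\frac{1-\beta_2}{\bar\eta}.
\]
The damping and width conditions give $\mu^2S\le c_0\min\{\epsilon^2,\lambda^2\}$, so Lemma~\ref{lem:reg} applies. The conditions on $\beta_2$ and $\bar\eta$ give
\[
2\kappa\le1-\beta_2\le\omega=C_2D^2\bar\eta+(1-\beta_2)\le c(C_2+1)\min\{\gamma,1/\rho_b\}.
\]
For small $c$, it follows that $\omega\le\gamma/6$ and $\omega V\le C_1\lambda_0\rho_b\,\omega\le c_0\lambda$. Also $V\le c_0H$ by the choice of $C_2$. Proposition~\ref{prop}(i) now gives the stated rate with $q=1-\bar\eta\lambda_0/(32A)$, the convergence of the iterates, and
\[
\PP(\mathcal G^c\mid\theta_0)\le3L_0/S\le\delta/2 .
\]
Together with Lemma~\ref{lem:init}, the total failure probability is at most $\delta$.
\end{proof}

\end{document}
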